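\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\cl}[2]{\overline{#2}^{\,#1}}
\newcommand{\CMI}{I(X_\Gamma;X_\Lambda\mid X_W)}

\title{Topological Conditional Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every directed graph, finite or infinite, d-separation is known to be
equivalent to topological separation. We show that this equivalence is the zero
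level of an equality between three quantities: the size of a largest packing of
active walks, the least cost of a topological cut, and the largest conditional
mutual information that a causal model with bounded alphabets can produce. The
first two are always equal. They equal the third when the conditioning variables
take finitely many values or the graph is well-founded.
\end{abstract}

\section{Introduction}

A causal graph is useful insofar as it restricts the distributions that can be
observed. The best known restrictions are the conditional independences given by
Pearl's d-separation, which is sound and complete on finite Directed Acyclic
Graphs (DAGs)~\cite{Pearl,GVP}.

De Lara, Chancelier and Heymann~\cite{DCH} (see also the companion
papers~\cite{CDH,HDC}) proved that d-separation is equivalent to a topological
separation, or t-separation, on an arbitrary directed graph. Two sets of vertices
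$\Gamma$ and $\Lambda$ are d-separated by $W$ if and only if
\begin{equation}
  \cl{W}{\Gamma\cup W_\Gamma}\cap\cl{W}{\Lambda\cup W_\Lambda}=\emptyset
  \quad\text{for some splitting } W=W_\Gamma\sqcup W_\Lambda ,
  \label{eq:DCH}
\end{equation}
where the closures refer to an Alexandrov topology attached to~$W$. Separation
theorems have since been obtained for Markov categories~\cite{FK}, for factored
spaces~\cite{FSM} and for finite cyclic models without unique
solvability~\cite{FGV}. All these criteria answer yes or no. When separation
fails, they do not say how much dependence the graph allows.

In this paper, we determine that amount. We give each vertex $v$ a capacity
$c(v)$, and we let its variable take at most $q^{c(v)}$ values. We replace
d-separation by the largest number $\kappa_d$ of active walks that fit within the
capacities. We replace t-separation by the least cost $\kappa_t$ of modifying the
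topology, on each side, so that~\eqref{eq:DCH} becomes true.
Theorem~\ref{th:main} states that
\begin{equation}
  \kappa_d=\kappa_t=\sup_{q,\ \text{models}}\ \frac{\CMI}{\log q}.
  \label{eq:main}
\end{equation}
The first equality holds on every directed graph, and the theorem of~\cite{DCH}
is its special case $\kappa_d=0\iff\kappa_t=0$. The second one holds on every
directed graph if $W$ has finite capacity, and for every $W$ if the graph is
well-founded. On a finite DAG, the bound is attained for each~$q$. For instance,
the largest conditional mutual information among binary Bayesian networks on a
given DAG is a whole number of bits, and one maximum flow computation gives it.
We also obtain the complete list of valid inequalities
$\CMI\le\sum_v a_vH(X_v)$ on a finite graph.

Two earlier lines of work are closest to ours. The first is trek separation, by
Sullivant, Talaska and Draisma~\cite{STD,DST}. They introduced two-sided cuts and
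applied Menger's theorem to a doubled graph, in order to compute ranks of
covariance matrices in linear Gaussian models. They also related d-separation to
splittings of~$W$. For finite graphs and unit capacities, the equality
$\kappa_d=\kappa_t$ is in substance theirs, and we extend it by means of the
Aharoni--Berger theorem~\cite{AB}. The second line bounds dependence in a DAG by
the entropy of other variables: common ancestors for Steudel and Ay~\cite{SA},
and e-separating sets~\cite{Evans} for Finkelstein, Zjawin, Wolfe, Shpitser and
Spekkens~\cite{FZWSS}. These are upper bounds for particular configurations. Our
main contribution is the second equality in~\eqref{eq:main}, which to our
knowledge is new even for finite DAGs. For the upper bound, we use ideas from
secret key agreement~\cite{Maurer,AC} and an inequality of Kaced, Romashchenko
and Vereshchagin~\cite{KRV}. For the lower bound, we reduce the problem to
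multicast network coding~\cite{ACLY,KM,Jaggi}.

Sect.~\ref{sec:background} collects what we need on graphs, topologies, causal
models and information. In Sect.~\ref{sec:main}, we define the two
connectivities, prove~\eqref{eq:main} and characterize the valid entropic
inequalities. Appendix~\ref{app:material} contains comparisons and examples, and
Appendix~\ref{app:lemmas} contains two technical lemmas.

\section{Alexandrov topologies and causal models on a graph}
\label{sec:background}

We deal with graphs and topologies in~\S\ref{ss:graphs}, with causal models
in~\S\ref{ss:models} and with information in~\S\ref{ss:info}.

\subsection{Background on graphs and topologies}
\label{ss:graphs}

A \emph{graph} is a pair $(\V,\E)$, where $\V$ is a nonempty set of any
cardinality and $\E\subset\V\times\V$. Cycles and loops are allowed. When
$(u,v)\in\E$, we write $u\to v$ and call $u$ a \emph{parent} of~$v$. The set of
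parents of the elements of $B\subset\V$ is denoted by $\E B$. The graph is
\emph{acyclic} if it has no directed cycle (loops included). It is
\emph{well-founded} if $\V$ has a well-order $<$ such that $u\to v$ implies
$u<v$. Finite DAGs are well-founded. A \emph{splitting} of a set is a
decomposition into disjoint, possibly empty, parts.

Let $S\subset\V$. The sets $F\subset\V$ such that $\E F\subset F\cup S$ are the
closed sets of the Alexandrov topology that~\cite{DCH} attaches to~$S$. The
closure $\cl{S}{B}$ of $B\subset\V$ is obtained from $B$ by repeatedly adding
parents that lie outside~$S$. Hence
\begin{equation}
  B\subset\cl{S}{B}\subset B\cup(\V\setminus S),
  \qquad \E\,\cl{S}{B}\subset\cl{S}{B}\cup S .
  \label{eq:closure}
\end{equation}

\subsection{Background on causal models}
\label{ss:models}

Products carry the product $\sigma$-field, finite sets carry the discrete one,
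and $x_S=(x_v)_{v\in S}$.

\begin{definition}
\label{de:model}
A \emph{model} on $(\V,\E)$ consists of nonempty measurable spaces $\U_v$,
independent random variables $\omega_v$ and measurable mappings $f_v$ with values
in $\U_v$, for $v\in\V$, with the following property. For every $S\subset\V$ and
all values of $\omega_S$ and $x_{\E S\setminus S}$, the equations
\begin{equation}
  x_v=f_v(\omega_v,x_{\E\{v\}}),\qquad v\in S,
  \label{eq:system}
\end{equation}
have exactly one solution $x_S=F_S(\omega_S,x_{\E S\setminus S})$, and $F_S$ is
measurable. The variables of the model are $X=F_\V(\omega)$.
\end{definition}

Up to the treatment of null sets, these are the simple structural causal models
of~\cite{BFPM} with one noise per vertex, here on a graph of any size. On a
finite DAG, the solvability property is automatic, and every finite-valued
Bayesian network is the law of a model. In any model, uniqueness gives
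\begin{equation}
  X_S=F_S(\omega_S,X_{\E S\setminus S}),\qquad\forall S\subset\V .
  \label{eq:local}
\end{equation}

A \emph{capacity} is a mapping $c:\V\to\{1,2,\dots\}\cup\{\aleph_0\}$, and
$c(S)=\sum_{v\in S}c(v)$ is a sum of cardinals. For an integer $q\ge2$, a
\emph{$(q,c)$-model} is a model such that $|\U_v|\le q^{c(v)}$ whenever $c(v)$ is
finite. A vertex of infinite capacity is unconstrained, and may represent a
continuous latent variable.

\subsection{Background on information}
\label{ss:info}

We denote entropy by~$H$. For arbitrary random variables,
$I(A;B\mid C)\in[0,+\infty]$ is the supremum of
$H(A'\mid C)+H(B'\mid C)-H(A',B'\mid C)$ over the finite-valued measurable
functions $A'$ of $A$ and $B'$ of~$B$~\cite{Wyner}. We use the following standard
facts.
\begin{itemize}
\item[(I1)] $I(A;B\mid C)$ is symmetric in $A,B$, and does not increase when $A$
  is replaced by a measurable function of $(A,C)$. If $A$ and $B$ are
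  independent, then $I(A;B)=0$.
\item[(I2)] $I(A,U;B\mid C)=I(A;B\mid C)+I(U;B\mid A,C)
  =I(U;B\mid C)+I(A;B\mid U,C)$.
\item[(I3)] If $U$ is finite-valued, then
  $I(U;B\mid C)=H(U\mid C)-H(U\mid B,C)$.
\item[(I4)] If $\sigma(C)$ is generated by an increasing net $\sigma(C_i)$, then
  $I(A;B\mid C)\le\liminf_i I(A;B\mid C_i)$.
\end{itemize}
Fact (I4) holds because, for fixed $A'$ and $B'$, the conditional probabilities
given $C_i$ converge in $L^2$ to those given~$C$. For a finite-valued $U$, facts
(I2) and (I3) yield
\begin{subequations}
\begin{align}
  I(A,U;B\mid C)&\le I(A;B\mid C)+H(U\mid A,C), \label{eq:side}\\
  I(A;B\mid U,C)&\le I(A;B\mid C)+H(U\mid C), \label{eq:add}\\
  I(A;B\mid C)&\le I(A;B\mid U,C)+H(U\mid C). \label{eq:remove}
\end{align}
\end{subequations}

\section{Equality between d-connectivity, t-connectivity and information}
\label{sec:main}

In~\S\ref{ss:connectivity}, we define the two connectivities and prove the main
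theorem. The proof calls on an upper bound, established in~\S\ref{ss:upper}, and
on a construction, given in~\S\ref{ss:lower}. In~\S\ref{ss:inequalities}, we
apply the theorem to entropic inequalities. Throughout, $\Gamma,\Lambda,W$ are
pairwise disjoint subsets of~$\V$.

\subsection{d- and t-connectivity between subsets}
\label{ss:connectivity}

\subsubsection{d-connectivity}

A \emph{walk} is a finite sequence of vertices $v_0,\dots,v_n$, repetitions
allowed, in which each step is declared either \emph{forward} (which requires
$v_{i-1}\to v_i$) or \emph{backward} (which requires $v_i\to v_{i-1}$). A
position is a \emph{collider} if it is entered by a forward step and left by a
backward step. The walk is \emph{active} if $v_0\in\Gamma$, $v_n\in\Lambda$, and
the positions occupied by vertices of $W$ are exactly the colliders. The sets
$\Gamma$ and $\Lambda$ are d-separated by $W$ when there is no active walk
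(see~\S\ref{ss:zero}).

To count active walks, we give each vertex $v\notin W$ two \emph{gates} $v\up$
and $v\dn$, and each vertex $w\in W$ a single gate $w\up=w\dn$. A position
occupied by $w\in W$ uses the gate of~$w$. A position occupied by $v\notin W$
uses $v\up$ if it is the first position or is entered by a backward step. It uses
$v\dn$ if it is the last position or is left by a forward step. It may use both.

Listing the gates in the order of their use identifies the active walks with the
directed walks from $\Gamma\up=\{\gamma\up:\gamma\in\Gamma\}$ to
$\Lambda\dn=\{\lambda\dn:\lambda\in\Lambda\}$ in the \emph{gate graph}, whose
arcs are
\begin{equation}
\begin{aligned}
  &\text{\emph{ascents}} && (v\up,u\up) &&\text{for } u\to v,\ u\notin W,\\
  &\text{\emph{turns}} && (v\up,v\dn) &&\text{for } v\notin W,\\
  &\text{\emph{descents}} && (u\dn,v\dn) &&\text{for } u\to v,\ u\notin W.
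\end{aligned}
\label{eq:arcs}
\end{equation}
These arcs are the moves of Shachter's Bayes ball~\cite{Shachter}.

\begin{definition}[d-connectivity]
Let $c$ be a capacity. A \emph{packing} is a family of active walks which, all
together and with multiplicity, use each gate of each vertex $v$ at most $c(v)$
times. The \emph{d-connectivity} $\kappa_d$ of $\Gamma$ and $\Lambda$ given $W$
is the supremum of the cardinalities of the packings.
\end{definition}

\subsubsection{t-connectivity}

We relax~\eqref{eq:DCH} in two ways. Each side may use a finer topology of its
own, and a part of $W$ may be left out of the splitting.

\begin{definition}[Topological cut, t-connectivity]
Let $C_\Gamma,C_\Lambda\subset\V\setminus W$, not necessarily disjoint, and let
$W_0\subset W$. The triple $(C_\Gamma,C_\Lambda,W_0)$ is a \emph{(topological)
cut} if there is a splitting $W\setminus W_0=W_\Gamma\sqcup W_\Lambda$ such that
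the two closures
\begin{equation}
  L=\cl{W\cup C_\Gamma}{(\Gamma\setminus C_\Gamma)\cup W_\Gamma},
  \qquad
  R=\cl{W\cup C_\Lambda}{(\Lambda\setminus C_\Lambda)\cup W_\Lambda}
  \label{eq:LR}
\end{equation}
are disjoint. The \emph{gates of the triple} are the $v\up$ for $v\in C_\Gamma$,
the $v\dn$ for $v\in C_\Lambda$, and the gates of the vertices of~$W_0$. Its
\emph{cost} is $c(C_\Gamma)+c(C_\Lambda)+c(W_0)$. The \emph{t-connectivity}
$\kappa_t$ is the least cost of a cut.
\end{definition}

Cuts exist, since $(\Gamma,\emptyset,W)$ is one. As capacities are positive,
$\kappa_d=0$ means d-separation and $\kappa_t=0$ means~\eqref{eq:DCH}. When an
infinite cardinal is compared with an amount of information, it is read
as~$+\infty$.

\begin{theorem}
\label{th:main}
Let $(\V,\E)$ be any graph, let $\Gamma,\Lambda,W\subset\V$ be pairwise disjoint,
and let $c$ be a capacity.
\begin{enumerate}
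\item\label{it:menger}
  There are a packing and a cut such that each walk of the packing passes through
  the gates of the cut exactly once, and each gate of the cut is used to its full
  capacity. In particular, $\kappa_d=\kappa_t$. We denote this cardinal
  by~$\kappa$.
\item\label{it:upper}
  Suppose that $c(W)$ is finite or that the graph is well-founded. Then, for
  every $q\ge2$, every $(q,c)$-model satisfies
  \[ \CMI\le\kappa\log q . \]
\item\label{it:lower}
  Let $k\le\kappa$ be a nonnegative integer and let $q\ge2$. If the graph is
  acyclic, then some $(q,c)$-model satisfies
  \[ \CMI=k\log q . \]
  On any graph, the same is true with $q^n$ in place of $q$, for all large
  enough~$n$.
\end{enumerate}
Hence~\eqref{eq:main} holds under the assumption of Item~\ref{it:upper}, and the
supremum is attained when $\kappa$ is finite.
\end{theorem}

\begin{proof}
$\bullet$ (Item~\ref{it:menger}). By Lemma~\ref{le:gates} in
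Appendix~\ref{app:lemmas}, a triple is a cut if and only if every active walk
uses one of its gates. Therefore, the cardinality of any packing is at most the
cost of any cut.

We use the following theorem of Aharoni and Berger~\cite{AB}. \emph{For two sets
of vertices $A$ and $B$ of a possibly infinite directed graph, there are a family
of vertex-disjoint $A$--$B$ paths and a set, made of exactly one vertex from each
of these paths, that meets every $A$--$B$ path.} We apply it to the graph
obtained from the gate graph by replacing each gate of $v$ with $c(v)$ copies,
and each arc with all the arcs between the corresponding copies. We take for $A$
and $B$ the copies of the gates in $\Gamma\up$ and $\Lambda\dn$. Let
$\mathcal P$ be the family of paths and $\Sigma'$ be the separating set.

If $\Sigma'$ contains a copy $g'$ of a gate, then it contains every other copy
$g''$ of that gate. Otherwise, replacing $g'$ by $g''$ in the path of
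$\mathcal P$ through $g'$ would give a directed walk from $A$ to $B$ that avoids
$\Sigma'$, and this walk would contain an $A$--$B$ path. Thus $\Sigma'$ consists
of all the copies of the gates in some set~$\Sigma$. Every active walk lifts to
the copies, hence meets~$\Sigma$. By Lemma~\ref{le:gates}, $\Sigma$ is the set of
gates of a cut, whose cost is $|\Sigma'|=|\mathcal P|$. The projections of the
paths of $\mathcal P$ form a packing with the stated properties.

$\bullet$ (Item~\ref{it:upper}). We may suppose that $\kappa$ is finite. A cut of
cost $\kappa$ then has finitely many vertices, each with $|\U_v|\le q^{c(v)}$,
hence with $H(X_v)\le c(v)\log q$. If $c(W)$ is finite, then $W$ and the sets
$\U_w$, $w\in W$, are finite. In both cases, we conclude by
Proposition~\ref{pr:upper}.

$\bullet$ (Item~\ref{it:lower}). By Item~\ref{it:menger}, there is a packing of
$k$ walks. Write $q=\prod_p p^{e_p}$, the product being over the prime divisors
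of~$q$. Apply Proposition~\ref{pr:lower} to each of the fields with $p^{ne_p}$
elements, with $n=1$ if the graph is acyclic and with $n$ large otherwise. Then
run the resulting models side by side, with independent noises. The sizes of the
value sets multiply, the conditional mutual informations add, and the
equations~\eqref{eq:system} are solved component by component. We obtain a
$(q^n,c)$-model such that $\CMI=k\log q^n$.
\end{proof}

\begin{corollary}
On a finite DAG, and for every $q\ge2$, the maximum of $\CMI$ over the Bayesian
networks with $q$ values at each vertex is $\kappa\log q$, where $c\equiv1$. The
integer $\kappa$ is the value of a maximum flow, with unit vertex capacities, in
a graph with at most $2|\V|$ vertices and $|\V|+2|\E|$ arcs.
\end{corollary}

\begin{proof}
This is Theorem~\ref{th:main}, as a value set can always be enlarged by values of
probability zero. The flow is computed in the gate graph~\eqref{eq:arcs}.
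\end{proof}

\subsection{From topological cuts to information bounds}
\label{ss:upper}

\begin{proposition}
\label{pr:upper}
Let $(C_\Gamma,C_\Lambda,W_0)$ be a cut made of finite sets. Consider a model in
which $\U_v$ is finite for all $v\in C_\Gamma\cup C_\Lambda\cup W_0$. Then
\begin{equation}
  \CMI\le\sum_{v\in C_\Gamma}H(X_v)+\sum_{v\in C_\Lambda}H(X_v)
  +\sum_{v\in W_0}H(X_v)
  \label{eq:bound}
\end{equation}
in each of the two following cases.
\begin{enumerate}
\item\label{it:finiteW} The set $W$ and the sets $\U_w$, $w\in W$, are finite.
\item\label{it:wf} The graph is well-founded, with well-order~$<$. In this case,
  writing $h(v,S)=H(X_v\mid X_{\{u\in S\,:\,u<v\}})$, we have the sharper bound
  \begin{equation}
    \CMI\le\sum_{v\in C_\Gamma}h(v,W\cup C_\Gamma)
    +\sum_{v\in C_\Lambda}h(v,W\cup C_\Lambda)+\sum_{v\in W_0}h(v,W).
    \label{eq:sharper}
  \end{equation}
\end{enumerate}
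\end{proposition}

\begin{proof}
Let $L$ and $R$ be the disjoint closures in~\eqref{eq:LR}.
By~\eqref{eq:closure}, we have
\begin{equation}
  L\cap W=W_\Gamma,\quad L\cap C_\Gamma=\emptyset,\quad
  \Gamma\subset L\cup C_\Gamma,\quad \E L\subset L\cup W\cup C_\Gamma,
  \label{eq:L}
\end{equation}
and the symmetric properties hold for~$R$. Since $L\cap R=\emptyset$, we have
$I(\omega_L;\omega_R)=0$.

$\bullet$ (Case~\ref{it:finiteW}). First, we sort the vertices of the cut by
setting
\[
  J=C_\Gamma\cap C_\Lambda,\quad
  K=(C_\Gamma\cap R)\cup(C_\Lambda\cap L),\quad
  M_\Gamma=C_\Gamma\setminus(J\cup R),\quad
  M_\Lambda=C_\Lambda\setminus(J\cup L).
\]
By~\eqref{eq:L}, the five sets $L$, $R$, $M_\Gamma$, $M_\Lambda$ and $W_0\cup J$
are pairwise disjoint, and
\begin{equation}
  C_\Gamma=J\sqcup(K\cap R)\sqcup M_\Gamma,\qquad
  C_\Lambda=J\sqcup(K\cap L)\sqcup M_\Lambda .
  \label{eq:sort}
\end{equation}
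The set $N=W_\Gamma\cup W_\Lambda\cup K$ is contained in $L\cup R$,
and~\eqref{eq:L} gives
\begin{equation}
\begin{aligned}
  (\Gamma\cup\E L)\setminus L&\subset M_\Gamma\cup(W_0\cup J)\cup(N\cap R),\\
  (\Lambda\cup\E R)\setminus R&\subset M_\Lambda\cup(W_0\cup J)\cup(N\cap L).
\end{aligned}
\label{eq:inputs}
\end{equation}
We introduce the random variables
\[
  Y=(\omega_L,X_{M_\Gamma}),\quad Z=(\omega_R,X_{M_\Lambda}),\quad
  D=X_{W_0\cup J},\quad T=X_N .
\]
The pair $(D,T)$ is $X_{W\cup J\cup K}$, and is finite-valued.
By~\eqref{eq:local} and~\eqref{eq:inputs}, $X_\Gamma$ is a measurable function of
$(Y,D,T)$, and $X_\Lambda$ is a measurable function of $(Z,D,T)$.

Second, we prove that
\begin{equation}
  I(Y;Z\mid D,T)\le I(Y;Z\mid D).
  \label{eq:key}
\end{equation}
Let $y,z,d$ be arbitrary points of the spaces in which $Y,Z,D$ take their values.
They prescribe disjoint sets of coordinates and, by~\eqref{eq:inputs}, they
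supply all the inputs of the system~\eqref{eq:system} for $S=L\cup R$. Let
$\tau_d(y,z)$ be the restriction to $N$ of its unique solution.
By~\eqref{eq:local}, we have $T=\tau_D(Y,Z)$. We claim that $\tau_d(y,z)=t$ if
and only if both of the following hold:
\begin{itemize}
\item[--] the solution for $S=L$, with inputs $(y,d,t_{N\cap R})$, agrees with
  $t$ on $N\cap L$;
\item[--] the solution for $S=R$, with inputs $(z,d,t_{N\cap L})$, agrees with
  $t$ on $N\cap R$.
\end{itemize}
Indeed, if $\tau_d(y,z)=t$, the restrictions to $L$ and $R$ of the solution for
$L\cup R$ solve these two systems. Conversely, if both conditions hold, the two
solutions together solve the system for $L\cup R$. Uniqueness gives the claim in
both directions. For fixed $d$ and $t$, the first condition involves only $y$ and
the second only~$z$. Thus the level sets of $\tau_d$ are measurable rectangles.
We apply Lemma~\ref{le:rectangles} conditionally on each event $\{D=d\}$ of
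positive probability, and we average over $d$ to get~\eqref{eq:key}.

Third, we compute
\begin{align*}
  \CMI
  &\le H(X_{J\cup K})+I(X_\Gamma;X_\Lambda\mid D,T)
    \tag{by \eqref{eq:remove}}\\
  &\le H(X_{J\cup K})+I(Y;Z\mid D,T) \tag{by (I1)}\\
  &\le H(X_{J\cup K})+I(Y;Z\mid D) \tag{by \eqref{eq:key}}\\
  &\le H(X_{J\cup K})+H(X_{M_\Gamma})+H(X_{M_\Lambda})
    +I(\omega_L;\omega_R\mid D) \tag{by \eqref{eq:side}}\\
  &\le H(X_{J\cup K})+H(X_{M_\Gamma})+H(X_{M_\Lambda})+H(X_{W_0\cup J}).
    \tag{by \eqref{eq:add}}
\end{align*}
Subadditivity of entropy and~\eqref{eq:sort} now give~\eqref{eq:bound}.

$\bullet$ (Case~\ref{it:wf}). For an initial segment $O$ of $(\V,<)$, we set
\[
  Y_O=(\omega_L,X_{C_\Gamma\cap O}),\quad
  Z_O=(\omega_R,X_{C_\Lambda\cap O}),\quad
  \Phi(O)=I(Y_O;Z_O\mid X_{W\cap O}).
\]
We show by transfinite induction that $\Phi(O)$ is at most the sum of those terms
on the right of~\eqref{eq:sharper} whose vertex $v$ lies in~$O$. We have
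$\Phi(\emptyset)=0$. Let $O=\{u:u<v\}$, and let us pass from $O$ to $O\cup\{v\}$.
\begin{itemize}
\item[--] Suppose that $v\in W_\Gamma$. By~\eqref{eq:L}, the set
  $S=L\cap(O\cup\{v\})$ contains $v$ and satisfies
  $\E S\setminus S\subset(W\cup C_\Gamma)\cap O$. By~\eqref{eq:local}, $X_v$ is
  therefore a measurable function of $(Y_O,X_{W\cap O})$. Then (I2) and (I1) give
  \[ \Phi(O\cup\{v\})\le I(Y_O,X_v;Z_O\mid X_{W\cap O})=\Phi(O). \]
  The case $v\in W_\Lambda$ is symmetric.
\item[--] Suppose that $v\in W_0$. Then $\Phi$ increases by at most $h(v,W)$,
  by~\eqref{eq:add}.
\item[--] Suppose that $v\notin W$. If $v\in C_\Gamma$, we append $X_v$ to $Y_O$,
  which adds at most $h(v,W\cup C_\Gamma)$ by~\eqref{eq:side}. Next, if
  $v\in C_\Lambda$, we append $X_v$ to $Z_O$, which adds at most
  $h(v,W\cup C_\Lambda)$. Nothing else changes.
\end{itemize}
Now let $O$ be nonempty and without a largest element. As the cut is finite, we
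have $Y_{O'}=Y_O$ and $Z_{O'}=Z_O$ for all large enough initial segments
$O'\subsetneq O$, and the bound passes to $O$ by (I4). This completes the
induction.

Finally, by~\eqref{eq:local} and~\eqref{eq:L}, $X_\Gamma$ is a measurable
function of $(Y_\V,X_W)$, and $X_\Lambda$ of $(Z_\V,X_W)$. Thus
$\CMI\le\Phi(\V)$ by (I1). This proves~\eqref{eq:sharper}, which
implies~\eqref{eq:bound}.
\end{proof}

\subsection{From packings to models}
\label{ss:lower}

We cannot just send one symbol along each walk. A collider receives two symbols,
and so may a vertex whose two gates serve different walks, whereas there may be
room for one symbol only. We treat $\Gamma\cup W$ and $\Lambda\cup W$ as the two
receivers of a multicast network.

\begin{proposition}
\label{pr:lower}
Suppose that there is a packing of $k$ active walks, with $k$ finite. Then there
is an integer $q_0$, equal to $2$ if the graph is acyclic, with the following
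property. For every finite field $\F$ with $|\F|\ge q_0$, some $(|\F|,c)$-model
satisfies $\CMI=k\log|\F|$.
\end{proposition}

\begin{proof}
For $k=0$, we take all the variables constant. Let $k\ge1$.

$\bullet$ (Making the gates disjoint). Let $m(v)$ be the largest number of times
that a gate of $v$ is used. It is finite, at most $c(v)$, and zero for all but
finitely many~$v$. We label the positions occupied by $v$ with
$1,\dots,m(v)$, in such a way that two positions that use a common gate get
different labels. For $v\in W$, each label is used once. For $v\notin W$, we
first number the positions that use both gates. We then continue the numbering
separately for those that use only $v\up$ and for those that use only $v\dn$.

Let $\V'=\{(v,i):1\le i\le m(v)\}$, with an edge from $(u,i)$ to $(v,j)$ whenever
$u\to v$. This graph is finite, and it is acyclic if $(\V,\E)$ is. Let
$\Gamma',\Lambda',W'$ be the sets of pairs whose first component lies in
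$\Gamma,\Lambda,W$. The labelled walks are active walks of the new graph. They
use each of its gates at most once, and they visit each vertex of $W'$ exactly
once.

$\bullet$ (Two families of disjoint paths). We cut the walks at their colliders,
which gives $r=k+|W'|$ pieces. By~\eqref{eq:arcs}, each piece consists of
ascents, then one turn, then descents. Let $t_j$ be the vertex at which piece $j$
turns. The ascents, read backward, give a directed path $P_j$ from $t_j$ to the
first vertex of the piece. The descents give a directed path $Q_j$ from $t_j$ to
its last vertex. These paths may have length zero.

No gate is used twice, and each vertex of $W'$ begins exactly one piece and ends
exactly one piece. Hence $P_1,\dots,P_r$ are vertex-disjoint paths, and so are
$Q_1,\dots,Q_r$. In particular, no edge of these paths enters any~$t_j$. The set
$A$ of the ends of the $P_j$ and the set $B$ of the ends of the $Q_j$ have $r$
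elements each, and
\begin{equation}
  W'\subset A\subset\Gamma'\cup W',\qquad W'\subset B\subset\Lambda'\cup W' .
  \label{eq:ends}
\end{equation}

$\bullet$ (A linear model). Let $M$ be a matrix over $\F$, indexed by $\V'$, such
that $M_{vu}=0$ unless $(u,v)$ is an edge of some $P_j$ or some~$Q_j$. Let $\xi$
be uniformly distributed on $\F^r$. With $(e_v)$ the canonical basis of
$\F^{\V'}$, consider the equations
\begin{equation}
  x=Mx+\sum_{j=1}^r\xi_je_{t_j}.
  \label{eq:linear}
\end{equation}
Suppose that $M$ satisfies the two following conditions:
\begin{itemize}
\item[(a)] all the principal minors of $\mathrm{Id}-M$ are nonzero;
\item[(b)] for the solution $x$ of~\eqref{eq:linear}, the linear mappings
  $\xi\mapsto x_A$ and $\xi\mapsto x_B$ are bijective.
\end{itemize}
For $v\in\V$, we group the coordinates $(v,i)$ into one variable with values in
$\U_v=\F^{m(v)}$, and we let $\omega_v$ collect the $\xi_j$ such that $t_j$ is of
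the form $(v,i)$. By (a), every subsystem has a unique solution, so that we have
defined a $(|\F|,c)$-model on $(\V,\E)$. All its variables are functions
of~$\xi$. By (b) and~\eqref{eq:ends}, each of $(X_\Gamma,X_W)$ and
$(X_\Lambda,X_W)$ determines $\xi$, and $H(X_W)=|W'|\log|\F|$. Therefore
\[
  \CMI=H(\xi\mid X_W)=(r-|W'|)\log|\F|=k\log|\F| .
\]
It remains to find~$M$.

$\bullet$ (Choice of $M$ on an acyclic graph). We follow the algorithm
of~\cite{Jaggi}, with two receivers. Condition (a) is automatic, because
$\mathrm{Id}-M$ is unitriangular in a topological order. We take such an order on
the union of the paths, with $t_1,\dots,t_r$ first, and we define the $x_v$ one
after the other as linear forms in~$\xi$. We maintain the following invariant:
the forms at the last treated vertices of $P_1,\dots,P_r$ are a basis, and so are
those at the last treated vertices of $Q_1,\dots,Q_r$. It holds at the start,
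since $x_{t_j}=\xi_j$.

If the next vertex $v$ lies on a path of only one family, it copies its
predecessor on that path. Otherwise, $v$ has a predecessor $u$ on some $P_i$ and
a predecessor $u'$ on some~$Q_j$. For a linear form $\ell$, let $\varphi(\ell)$
be its coordinate along $x_u$ in the first basis, and $\psi(\ell)$ its coordinate
along $x_{u'}$ in the second. The invariant is preserved as soon as
$\varphi(x_v)\ne0$ and $\psi(x_v)\ne0$. Since $\varphi(x_u)=\psi(x_{u'})=1$, this
is achieved over any field by
\[
  x_v=\begin{cases}
    x_u&\text{if }\psi(x_u)\ne0,\\
    x_{u'}&\text{if }\psi(x_u)=0\text{ and }\varphi(x_{u'})\ne0,\\
    x_u+x_{u'}&\text{if }\psi(x_u)=\varphi(x_{u'})=0.
  \end{cases}
\]
When all the vertices have been treated, the invariant is Condition (b).

$\bullet$ (Choice of $M$ on any graph). As in~\cite{KM}, we regard the permitted
entries of $M$ as indeterminates. Consider the principal minors of
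$\mathrm{Id}-M$, and the two minors of its adjugate matrix that have columns
$t_1,\dots,t_r$ and rows $A$, respectively~$B$. If none of these polynomials
vanishes at $M$, then (a) and (b) hold.

Each of them is a nonzero polynomial over every field. Indeed, the principal
minors equal $1$ at $M=0$. Next, let $M$ be $1$ on the edges of the $P_j$ and $0$
elsewhere. Then $\det(\mathrm{Id}-M)=1$ and $x_v=\xi_j$ along $P_j$, so that the
minor with rows $A$ equals $\pm1$. The paths $Q_j$ do the same for~$B$. The
product of all these polynomials is thus nonzero, and its degree is bounded by an
integer $\delta$ that does not depend on the field. If $|\F|>\delta$, it does not
vanish everywhere. We take $q_0=\delta+1$.
\end{proof}

\subsection{Characterization of the entropic inequalities}
\label{ss:inequalities}

The \emph{vector} of a cut is
$\chi=\mathbf 1_{C_\Gamma}+\mathbf 1_{C_\Lambda}+\mathbf 1_{W_0}
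\in\{0,1,2\}^\V$. The inequalities~\eqref{eq:bound} generate all the valid
inequalities of their form.

\begin{proposition}
Let $(\V,\E)$ be a finite graph, acyclic or not, and let $a\in\mathbb R_+^\V$.
Then $\CMI\le\sum_v a_vH(X_v)$ holds in all the models with finite value sets if
and only if $a$ dominates, coordinatewise, a convex combination of vectors of
cuts.
\end{proposition}

\begin{proof}
The condition is sufficient by Proposition~\ref{pr:upper}. Suppose that it fails.
Then $a$ lies outside the closed convex set
$\mathrm{conv}\{\chi\}+\mathbb R_+^\V$. A separating hyperplane gives
$c\in\mathbb R_+^\V$ such that
$\langle c,a\rangle<\min_\chi\langle c,\chi\rangle$. There are finitely many
cuts, so we may perturb and rescale $c$ to make its coordinates positive
integers. The inequality then reads $\langle c,a\rangle<\kappa$. By
Item~\ref{it:lower} of Theorem~\ref{th:main}, there are $q$ and a $(q,c)$-model
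such that
\[
  \CMI=\kappa\log q>\langle c,a\rangle\log q\ge\sum_v a_vH(X_v). \qedhere
\]
\end{proof}

\section{Conclusion}

In~\cite{DCH}, a splitting with disjoint closures certifies that there is no
active walk. We have shown that a splitting whose closures become disjoint at
cost $k$ certifies that at most $k$ active walks can be packed. Under the
assumption of Item~\ref{it:upper} in Theorem~\ref{th:main}, it also certifies
that the two sides share at most $k$ symbols of information. The best certificate
is always tight, and on a finite graph it is found by a minimum cut computation.

On graphs with cycles, the upper bound needs a restriction on $X_W$, and equality
may fail for a binary alphabet (Examples~\ref{ex:binary} and~\ref{ex:spirtes}).
We have not determined the smallest alphabet for which equality holds on a given
cyclic graph.

\appendix

\section{Additional material on connectivity}
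\label{app:material}

\subsection{The zero level}
\label{ss:zero}

Criterion~\eqref{eq:DCH} is that of~\cite[\S3.2]{DCH}. We check here that we also
recover the theorem of~\cite[\S3.1]{DCH}, which is stated with binary relations.
Let $\Gamma=\{\gamma\}$ and $\Lambda=\{\lambda\}$.

Let $\mathcal B$ relate the two ends of each directed walk of positive length
with no inner vertex in~$W$. With $\Delta_S$ the identity relation on $S$ and
${}^+$ the transitive closure, let
$\mathcal K=\mathcal B^{-1}\Delta_{\V\setminus W}\mathcal B$ and
$\mathcal C=\Delta_W\cup(\Delta_W\mathcal K\Delta_W)^+$. In~\cite{DCH}, the
vertices $\gamma$ and $\lambda$ are d-separated when they are not related by
\[
  \Delta_\V\cup\mathcal B\cup\mathcal B^{-1}\cup\mathcal K\cup
  (\mathcal B\cup\mathcal K)\,\mathcal C\,(\mathcal B^{-1}\cup\mathcal K).
\]
Cutting a walk at its colliders shows that they are so related exactly when there
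is an active walk. They are t-separated when
$\cl{W}{\{\gamma\}\cup W(\gamma)}$ and $\cl{W}{\{\lambda\}\cup W(\lambda)}$ are
disjoint. Here $W(\gamma)$ is the set of vertices to which $\gamma$ is related by
$(\mathcal B\cup\mathcal K)\mathcal C$, that is, the set of $w\in W$ whose gate
can be reached from $\gamma\up$.

If $\kappa=0$, there is a splitting as in~\eqref{eq:DCH}. The first part of the
proof of Lemma~\ref{le:gates} gives $W(\gamma)\subset W_\Gamma$, and
$W(\lambda)\subset W_\Lambda$ follows by symmetry. So $\gamma$ and $\lambda$ are
t-separated. If $\kappa>0$, there is an active walk, and the vertex of its first
turn lies in both closures.

\subsection{The e-separation inequality}

In a finite DAG, let $\Gamma,\Lambda,C,D$ be pairwise disjoint. Suppose that $C$
d-separates $\Gamma$ and $\Lambda$ once $D$ is deleted, and that no vertex of $C$
descends from~$D$. For a discrete $X_D$, it is shown in~\cite{FZWSS} that
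\[ I(X_\Gamma;X_\Lambda\mid X_C,X_D)\le H(X_D\mid X_C). \]
When $X_D$ is finite-valued, this is a special case of~\eqref{eq:sharper}.
Indeed, let $W=C\cup D$. By~\eqref{eq:DCH} in the graph without $D$, the triple
$(\emptyset,\emptyset,D)$ is a cut, and there is a topological order in which $C$
precedes~$D$.

\subsection{Examples}

\begin{example}[A bound without any separating set]
Take $\gamma\to v\leftarrow\lambda$ and $v\to w$, with $W=\{w\}$. No superset of
$W$ d-separates $\gamma$ from $\lambda$. The e-separation inequality does not
apply to $D=\{v\}$ and $C=W$, because $w$ descends from~$v$. However,
$(\emptyset,\{v\},\emptyset)$ is a cut, with $L=\{\gamma\}$ and
$R=\{\lambda,w\}$. Hence $I(X_\gamma;X_\lambda\mid X_w)\le H(X_v)$.
\end{example}

\begin{example}[Two gates are needed]
Take $s\to v\leftarrow t$, $v\to\gamma\leftarrow t$ and
$v\to\lambda\leftarrow s$, with $W=\emptyset$. Let $c(v)=1$ and let the other
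capacities be infinite. Every active walk visits $v$, yet $\kappa=2$. Indeed,
$(\{v\},\{v\},\emptyset)$ is a cut, and the walks
$\gamma\leftarrow v\leftarrow s\to\lambda$ and
$\gamma\leftarrow t\to v\to\lambda$ form a packing. For uniform bits $X_s,X_t$,
the model $X_v=X_s\oplus X_t$, $X_\gamma=(X_v,X_t)$, $X_\lambda=(X_v,X_s)$ has two
bits of mutual information.
\end{example}

\begin{example}[Cycles may need more than two values]
\label{ex:binary}
Take $a\to u\rightleftarrows v\leftarrow b$, with $\Gamma=\{b,v\}$,
$\Lambda=\{a,u\}$, $W=\emptyset$ and $c\equiv1$. The walks
$v\leftarrow u\leftarrow a$ and $b\to v\to u$ show that $\kappa=2$. Suppose that a
$(2,c)$-model has $I(X_\Gamma;X_\Lambda)=2\log2$. Then $X_\Gamma$ and $X_\Lambda$
are uniform and determine each other. The pair $(X_a,X_b)$ is uniform and
independent of $(\omega_u,\omega_v)$. We can therefore fix $(\omega_u,\omega_v)$
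so that, for each of the four values of $(x_a,x_b)$, the solution lies in the
support of~$X$. For fixed $x_b$, the value $x_v$ must then change with~$x_a$. So
$f_v$ is a bijective function of $x_u$, and symmetrically $f_u$ is a bijective
function of~$x_v$. But a bijection of a set with two elements has zero or two
fixed points, which contradicts Definition~\ref{de:model}.
\end{example}

\begin{example}[The assumption of Item~\ref{it:upper} cannot be dropped]
\label{ex:spirtes}
This example is due to Spirtes~\cite{Spirtes}, up to the choice of the laws. On
the same graph, take $\Gamma=\{a\}$, $\Lambda=\{b\}$ and $W=\{u,v\}$, so that
$\kappa=0$. Let $X_a,X_b$ be uniform on $\{0,1/2\}$, and let
$X_u=X_aX_v+\omega_u$ and $X_v=X_bX_u+\omega_v$, where the noises have the
standard Gaussian density~$\phi$. The joint density is proportional to
$\phi(x_u-x_ax_v)\phi(x_v-x_bx_u)(1-x_ax_b)$. Its last factor makes $X_a$ and
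$X_b$ dependent given~$X_W$.
\end{example}

Finally, Neal's example~\cite{Neal} shows that Item~\ref{it:upper} would fail,
even with binary variables and $\kappa=0$, if Definition~\ref{de:model} required
unique solvability only for $S=\V$.

\section{Technical lemmas}
\label{app:lemmas}

\begin{lemma}
\label{le:gates}
Let $C_\Gamma,C_\Lambda\subset\V\setminus W$ and $W_0\subset W$, and let $\Sigma$
be the set of gates of the triple $(C_\Gamma,C_\Lambda,W_0)$. The triple is a cut
if and only if $\Sigma$ meets every directed walk from $\Gamma\up$ to
$\Lambda\dn$ in the gate graph.
\end{lemma}

\begin{proof}
$\bullet$ Suppose that the triple is a cut, with $L$ and $R$ as
in~\eqref{eq:LR}. We show that a directed walk that starts in $\Gamma\up$ and
avoids $\Sigma$ stays in the set of gates
\[
  G=\{v\up:v\in L\}\cup\{v\dn:v\notin W\cup R\}.
\]
Its first gate $\gamma\up$ satisfies $\gamma\in\Gamma\setminus C_\Gamma\subset L$.
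Now consider an arc of the walk whose tail lies in~$G$.
\begin{itemize}
\item[--] For an ascent $(v\up,u\up)$, we have $v\in L$ and
  $u\notin W\cup C_\Gamma$, hence $u\in L$.
\item[--] For a turn $(v\up,v\dn)$, we have $v\in L\setminus W$, hence
  $v\notin W\cup R$.
\item[--] For a descent $(u\dn,v\dn)$, we have $u\notin R\cup W\cup C_\Lambda$,
  hence $v\notin R$ by~\eqref{eq:closure}. If $v\notin W$, then $v\dn\in G$. If
  $v\in W$, then $v$ lies neither in $W_0$ nor in $W_\Lambda\subset R$. So
  $v\in W_\Gamma\subset L$, and $v\dn=v\up\in G$.
\end{itemize}
The walk cannot end at a gate $\lambda\dn\in\Lambda\dn$, for we would have
$\lambda\in\Lambda\setminus C_\Lambda\subset R$, hence $\lambda\dn\notin G$.

$\bullet$ Conversely, suppose that $\Sigma$ meets every directed walk from
$\Gamma\up$ to $\Lambda\dn$. Let now $G$ be the set of gates reached from
$\Gamma\up$ by the directed walks that avoid~$\Sigma$. We set
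$W_\Gamma=\{w\in W:w\up\in G\}$, which is disjoint from $W_0$, and
$W_\Lambda=W\setminus(W_0\cup W_\Gamma)$. Let $L$ and $R$ be given
by~\eqref{eq:LR}.

The set $L'=\{v:v\up\in G\}$ contains $(\Gamma\setminus C_\Gamma)\cup W_\Gamma$.
If $v\in L'$ has a parent $u\notin W\cup C_\Gamma$, an ascent shows that
$u\in L'$. Hence $L\subset L'$.

The set $R'=\{v:v\dn\notin G\cup\Sigma\}$ contains $W_\Lambda$ by definition, and
contains $\Lambda\setminus C_\Lambda$ by assumption. Suppose that $v\in R'$ has a
parent $u\notin W\cup C_\Lambda$. Then $u\dn\notin\Sigma$. Moreover
$u\dn\notin G$, for otherwise a descent would give $v\dn\in G$. So $u\in R'$, and
hence $R\subset R'$.

Finally, suppose that $v\in L'\cap R'$. The gate $v\dn$ is outside $\Sigma$, and
it either equals $v\up\in G$ or follows it by a turn. So $v\dn\in G$, which
contradicts $v\in R'$. Therefore $L\cap R=\emptyset$.
\end{proof}

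For discrete variables, the next lemma follows from the inequality of Kaced,
Romashchenko and Vereshchagin~\cite{KRV}. We include a proof because our noises
are arbitrary.

\begin{lemma}
\label{le:rectangles}
Let $Y$ and $Z$ be random variables, not necessarily independent. Let $\tau$ be a
finite-valued mapping on the product of their value spaces, whose level sets are
measurable rectangles $\tau^{-1}(t)=A_t\times B_t$. Then $T=\tau(Y,Z)$ satisfies
$I(Y;Z\mid T)\le I(Y;Z)$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be the laws of $Y$ and $Z$, and let $p_t$ be the probability
that $T=t$. The sums below run over the $t$ such that $p_t>0$. The law of $Y$
given $T=t$ is carried by $A_t$, so its relative entropy with respect to $\mu$ is
at least $-\log\mu(A_t)$. Averaging over $t$ gives
$I(Y;T)\ge-\sum_tp_t\log\mu(A_t)$, and likewise for~$Z$. The rectangles are
disjoint, so that $\sum_t\mu(A_t)\nu(B_t)\le1$. By Gibbs' inequality,
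\[
  I(Y;T)+I(Z;T)\ge-\sum_tp_t\log\bigl(\mu(A_t)\nu(B_t)\bigr)\ge H(T),
\]
that is, $H(T\mid Z)\le I(Y;T)$. By (I2) and (I3), we get
\[
  I(Y;T)+I(Y;Z\mid T)=I(Y;Z)+I(Y;T\mid Z)\le I(Y;Z)+H(T\mid Z)
  \le I(Y;Z)+I(Y;T).
\]
Since $I(Y;T)$ is finite, the lemma follows.
\end{proof}

\end{document}
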